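# A sharp limit for scale-invariant eigenvalue criteria in the directional model of high-dimensional extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butsch and Fasen-Hartmann estimate the number of principal components of an angular measure by information criteria, which are scale-invariant functions of the empirical eigenvalues. In their directional model, with dimension $d$ proportional to the number $k$ of extremes, the AIC is consistent for diverging spikes of size $o(d^{1/2})$. We determine how far any scale-invariant function of the eigenvalues can relax this growth condition: one that is consistent for all diverging spikes of size at most $M_n$ exists if and only if $M_n=O(d)$. Beyond this order, strong components hide weaker ones. In the Gaussian directional model with $r\ge5$ equal spikes $\xi\gg d$, we find the size above which such estimators can count one further spike. It is $(r-2)\xi/k$, with sharp constant, if $\xi=O(d^{1+2/r})$, and it has order $d^{2/r}$ if $\xi\gg d^{1+2/r}$. The lower bounds follow from a contiguity theorem for the entire normalized spectrum. In the same model, a rotation-invariant estimator that uses eigenvectors, and knows $r$ and $\xi$, detects every spike above a constant.

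## 1. Introduction

The extremal dependence of a regularly varying random vector $X\in\mathbb R^d$ is described by its angular measure, the limit law of $X/|X|$ given that $|X|$ is large. Few observations are extreme, so it is common to reduce the dimension by principal component analysis (PCA) of their angles (Drees and Sabourin [9]). This requires an estimate of the number $p^*$ of relevant components.

Butsch and Fasen-Hartmann [4], building on Bai, Choi and Fujikoshi [1], estimate $p^*$ by the AIC and the BIC. Their high-dimensional theory concerns the *directional model*. There the angle is $\Gamma^{1/2}V/|\Gamma^{1/2}V|$, the vector $V$ has i.i.d. entries, and $\Gamma$ has eigenvalues
$$\xi_{n,1}\ge\dots\ge\xi_{n,p^*}>1=\dots=1 .$$
With $k_n$ extremes and $d_n/k_n\to c\ne1$, they show that the AIC is consistent if $\xi_{n,p^*}\to\infty$ and $\xi_{n,1}=o(d_n^{1/2})$ [4, Theorems 4.2(c) and 4.7(c)]. If all moments exist, any exponent below one may replace $1/2$ [4, Remark 2.10].

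An upper bound on the signal looks like an artifact of the proof. Without the normalization, interlacing shows that a diverging spike separates from the noise, however large the other spikes are. In this paper we show that for angles an upper bound is necessary, for the AIC, the BIC and every other scale-invariant function of the eigenvalues. The best possible condition is $\xi_{n,1}=O(d_n)$. For Gaussian $V$ and at least five equal dominant spikes, we also determine how large a further spike must be once this condition fails.

The usual limit for detecting a spike is the threshold $1+\sqrt c$ of [2, 3]. Below it, Onatski, Moreira and Hallin [13] proved contiguity of the Gaussian eigenvalue laws. Perry et al. [14] and Chen and Li [5] give other models in which eigenvalue tests fail while other tests succeed. In our example the hidden spike diverges, and it can be as large as any multiple of $d^{2/5}$.

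The closest earlier work concerns elliptical data. Couillet [6] observed that outlying observations and population spikes produce outlying eigenvalues of the same appearance. Ding et al. [7] analyze such spurious eigenvalues, and Hu et al. [11] identify them by reweighting the observations. In these works the random scales are part of the model, whereas here the normalization of a light-tailed vector creates them. Moreover, a resemblance between leading eigenvalues does not give a lower bound, because the other eigenvalues also carry information (Dobriban [8]). Zhou and Yin [17] derive limit laws for the effect of strong factors on the residual spectrum when variables, rather than observations, are standardized. We know of no earlier lower bound in which one spike hides another from the whole normalized spectrum of the angles.

**Structure of the paper.** Section 2 introduces the models and states the results on the empirical eigenvalues. Section 3 derives the consequences for estimating $p^*$, and Section 4 concludes. All proofs are in the Appendix.

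**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm and for Lebesgue measure, $\|\cdot\|$ for the operator norm, and $\lambda_j(\cdot)$ for the $j$-th largest eigenvalue. For a matrix $M\neq0$, $\Lambda(M)$ is the vector of ordered eigenvalues of $MM^\top/|M|^2$. The centering matrix is $P=I_k-\mathbf 1\mathbf 1^\top/k$. Contiguity, written $\mathsf P_n\lhd \mathsf Q_n$, means that $\mathsf Q_n(A_n)\to0$ implies $\mathsf P_n(A_n)\to0$. "W.h.p." means with probability tending to one. Constants $C$ do not depend on $n$, and the index $n$ is often dropped.

## 2. Asymptotic behavior of the empirical eigenvalues

### 2.1. The directional model

The following is Model B of [4].

**Model D.** *We observe $n$ independent copies of $Z\,\Gamma^{1/2}V/|\Gamma^{1/2}V|\in\mathbb R^{d_n}$, where:*

- *(D1) $Z$ is standard Fréchet and independent of $V$. The entries of $V$ are i.i.d. with a fixed symmetric law of variance one and finite fourth moment.*
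- *(D2) $\Gamma=\operatorname{diag}(\Gamma_n,I_{d_n-p^*})$, where $p^*$ is fixed and $\Gamma_n$ has eigenvalues $\xi_{n,1}\ge\dots\ge\xi_{n,p^*}>1$.*
- *(D3) $k_n\to\infty$, $k_n/n\to0$ and $d_n/k_n\to c\in(0,\infty)$.*

The angles $\Theta_1,\dots,\Theta_k$ of the $k$ largest observations are independent copies of $\Gamma^{1/2}V/|\Gamma^{1/2}V|$. With $\Theta=(\Theta_1,\dots,\Theta_k)$, their empirical covariance matrix is $\widehat\Sigma=\Theta P\Theta^\top/k$. Its eigenvalues are $\widehat\lambda_1\ge\dots\ge\widehat\lambda_d$, and the *normalized spectrum* is
$$\Lambda_n=\Lambda(\Theta P)=(\widehat\lambda_1,\dots,\widehat\lambda_d)/\operatorname{tr}\widehat\Sigma .$$
By symmetry, $\operatorname{tr}\widehat\Sigma=1-|\Theta\mathbf 1/k|^2=1-O_{\mathbb P}(1/k)$.

**Model G.** *Model D holds with standard normal $V$ and*
$$\Gamma=\operatorname{diag}(\xi_n I_r,\ \eta,\ I_{d_n-r-1}),\qquad r\ge5\text{ fixed},\qquad \xi_n/d_n\to\infty,\qquad 1\le\eta\le\xi_n .$$

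Thus $p^*=r$ if $\eta=1$, and $p^*=r+1$ if $\eta>1$. Let $\mathsf Q_{n,\eta}$ be the law of $\Lambda_n$ in Model G, and put
$$\eta_n^*=(r-2)\,\xi_n/k_n\longrightarrow\infty .$$

### 2.2. Hidden and visible spikes

Our main result is the following.

**Theorem 2.1.** *Let Model G be given, and fix $\varepsilon\in(0,1)$ and $K>0$. There are probability measures $\pi_n$, concentrated for large $n$ on*
$$\Big[\min\big\{(1-\varepsilon)\eta_n^*,\ Kd_n^{2/r}\big\},\ 2\eta_n^*\Big],\tag{2.1}$$
*such that $\int \mathsf Q_{n,\eta}\,\pi_n(d\eta)\lhd \mathsf Q_{n,1}$.*

Larger spikes are visible in a single eigenvalue.

**Theorem 2.2.** *Let Model G be given.*

*(a) If $\eta=1$, then $k\widehat\lambda_{r+1}\le1+o_{\mathbb P}(1)$ and $\widehat\lambda_{r+1}=O_{\mathbb P}(d^{2/r}/\xi)$.*

*(b) If $\eta_n/\xi_n\to0$, then $k\widehat\lambda_{r+1}\ge(1-o_{\mathbb P}(1))\,\eta_n/\eta_n^*$. If $\eta_n/\xi_n$ has a positive limit, then $\widehat\lambda_{r+1}$ exceeds a positive constant w.h.p.*

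**Remark 2.3.** (a) By dominated convergence, for $\eta=o(\xi)$ the $(r+1)$-th eigenvalue of $\operatorname{Cov}(\Theta_1)$ is asymptotic to $\eta/((r-2)\xi)$, and the later ones to $1/((r-2)\xi)$. So the hidden component also has a diverging spike-to-noise ratio in the angular measure. At $\eta=\eta_n^*$ its variance is asymptotic to $1/k$, the weight of one observation.

(b) If the $r$ dominant coordinates of an observation happen to be small, normalization inflates its noise and creates an outlying eigenvalue. The proof shows that the weak spike acts on the normalized spectrum like one more observation of this kind.

## 3. Limits for estimating the number of principal components

**Definition 3.1.** An estimator $\widehat p_n$ is *spectral* if it is a measurable function of $\Lambda_n$. The function may depend on $n$, and in Model G also on $r$ and $\xi_n$. The estimator is *weakly consistent* if $\mathbb P(\widehat p_n=p^*)\to1$.

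All criteria of [4] are spectral, with any choice of penalty. So are eigenvalue-ratio and explained-variance rules. We begin with the growth condition.

**Theorem 3.2.** *Let $d_n,k_n$ satisfy (D3), and let $M_n\to\infty$. The following are equivalent.*

*(i) Some spectral estimator is weakly consistent in every instance of Model D with $\xi_{n,p^*}\to\infty$ and $\xi_{n,1}\le M_n$.*

*(ii) $M_n=O(d_n)$.*

*Under (ii) one may take $\widehat p_n=\#\{j:d\,\widehat\lambda_j>2(1+\sqrt{d/k})^2\operatorname{tr}\widehat\Sigma\}$. If (ii) fails, then (i) fails already for normal $V$ and $p^*\in\{5,6\}$.*

In Model G, call a sequence $b_n\in(1,\xi_n]$ *resolvable* if one spectral estimator is weakly consistent both for $\eta=1$ and for every sequence $\eta_n\in[b_n,\xi_n]$.

**Theorem 3.3.** *Let Model G be given.*

*(a) Suppose $\xi_n=O(d_n^{1+2/r})$. Then $b_n$ is resolvable if $\liminf b_n/\eta^*_n>1$, and it is not resolvable if $\liminf b_n/\eta^*_n<1$.*

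*(b) Suppose $\xi_n/d_n^{1+2/r}\to\infty$. Then $b_n$ is resolvable if and only if $b_n/d_n^{2/r}\to\infty$.*

The information missing from the spectrum is still in the data, even for a statistician who ignores the coordinate system. Let $\widehat S$ be the span of the $r$ leading left singular vectors of $\Theta$. Let $\mathcal I$ index the $\lceil k/2\rceil$ angles closest to $\widehat S$, and put
$$T_n=\lambda_{r+1}\Big(\sum_{i\in\mathcal I}\Theta_i\Theta_i^\top\Big).$$
This statistic is invariant under rotations of $\mathbb R^d$.

**Theorem 3.4.** *Let Model G be given. There are constants $C_1$ and $\eta_0$, depending only on $r$ and $c$, such that $\widehat p_n=r+1\{T_n>C_1d/\xi\}$ is weakly consistent for $\eta=1$ and for every sequence $\eta_n\in[\eta_0,\xi_n]$.*

**Example 3.5.** Take five spikes of size $d^{7/5}$. Spectral estimators can count a sixth spike over the whole range above $(3c+\varepsilon)d^{2/5}$, but not over the whole range above $(3c-\varepsilon)d^{2/5}$. The estimator of Theorem 3.4 counts it above a constant.

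## 4. Conclusion

In the directional model, a scale-invariant function of the eigenvalues can improve the condition $\xi_{n,1}=o(d_n^{1/2})$ of [4] to $\xi_{n,1}=O(d_n)$, and no further. Beyond this order no choice of penalty repairs the AIC or the BIC.

The thresholds of Theorem 3.3 are minimax statements: we do not claim that every spike below them is hidden. They are proved for normal $V$ and $r\ge5$ equal dominant spikes. The proof needs $\mathbb E(\chi^2_r)^{-2}<\infty$, and the thresholds for $r\le4$ remain open.

## Appendix A. Proofs of Section 2

Throughout, $n$ is large and $\kappa=d/(\xi-1)\to0$. Let $\omega_i=(Y_i,h_i,g_i)$, $i\le k$, be independent standard normal vectors in $\mathbb R^d\times\mathbb R\times\mathbb R^r$. Collect their components in $Y\in\mathbb R^{d\times k}$, $h\in\mathbb R^k$ and $G\in\mathbb R^{k\times r}$. Put
$$s_i=|g_i|^2,\qquad \hat g_i=g_i/|g_i|,\qquad W=\operatorname{diag}\big((s_i+\kappa)^{-1}\big).$$
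We drop the index $i$ for a generic observation. Since $r\ge5$, the density of $s$ is at most $Cs^{3/2}$, $\mathbb E|g|^{-9/2}<\infty$, and $\mathbb Es^{-1}=1/(r-2)$.

The proof of Theorem 2.1 has two parts. In A.2 we replace the exact normalization by the weights $W$. With Gaussian loadings, the rows of the data matrix then become conditionally i.i.d. normal. In A.3 we locate the eigenvalues of their covariance matrix. The parts are combined in A.4.

### A.1. Contiguity tools

A bounded Kullback–Leibler divergence $\mathrm{KL}(\mathsf P_n\|\mathsf Q_n)$ implies $\mathsf P_n\lhd\mathsf Q_n$, because $\mathsf P(A)\log(1/\mathsf Q(A))\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\log2$.

**Lemma A.1.** *(a) Let $z_n$ be random parameters with $\rho_n(z_n)=O_{\mathbb P}(1)$ for some functions $\rho_n\ge0$. Suppose $\mathsf P_n^{z}\lhd\mathsf Q_n^{z}$ along every deterministic parameter sequence on which $\rho_n$ is bounded. Then $\mathbb E\mathsf P_n^{z_n}\lhd\mathbb E\mathsf Q_n^{z_n}$.*

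*(b) Let $\Omega_n,\Omega_n'$ be random positive definite matrices of equal size with*
$$N_n\sum_j\log^2\big(\lambda_j(\Omega_n)/\lambda_j(\Omega'_n)\big)=O_{\mathbb P}(1).$$
*Given either matrix, draw $N_n$ independent centered normal vectors with that covariance. Any statistic invariant under a common orthogonal transformation of the vectors has mutually contiguous laws in the two cases.*

*Proof.* (a) Let $\delta_n=\mathbb E\mathsf Q_n^{z_n}(A_n)\to0$. Then $\mathsf P^z_n(A_n)\to0$ uniformly on $\{z:\rho_n(z)\le C,\ \mathsf Q_n^z(A_n)\le\sqrt{\delta_n}\}$. For large $C$, this set has limiting probability arbitrarily close to one.

(b) By (a) and invariance, we may take both matrices deterministic, diagonal and ordered. If $l_j$ are the ratios of their entries, the divergence is $\frac{N_n}2\sum_j(l_j-1-\log l_j)=O(1)$ in either direction. ∎

The next lemma is a finite-dimensional form of Ramer's change of variables [15].

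**Lemma A.2.** *Let $\gamma$ be a standard normal law, let $u$ be bounded and $\frac14$-Lipschitz, and let $\Phi=\mathrm{id}+u$. Then*
$$\mathrm{KL}(\Phi_*\gamma\|\gamma)\le\sup|u|^2+\mathbb E_\gamma|Du|^2,\qquad \mathrm{KL}(\gamma\|\Phi_*\gamma)\le\sup|u|^2+2\,\mathbb E_\gamma|Du\circ\Phi^{-1}|^2 .$$

*Proof.* The map $\Phi$ is a bi-Lipschitz bijection, so the first divergence equals
$$\mathbb E\big[\langle\omega,u\rangle+|u|^2/2-\log\det(I+Du)\big].$$
Integration by parts gives $\mathbb E\langle\omega,u\rangle=\mathbb E\operatorname{tr}Du$. Moreover $|\operatorname{tr}A-\log\det(I+A)|\le|A|^2$ if $\|A\|\le1/2$. This proves the first bound.

The second divergence equals $\mathrm{KL}(\Phi^{-1}_*\gamma\|\gamma)$. Apply the same computation to $\Phi^{-1}-\mathrm{id}=-u\circ\Phi^{-1}$. This map is $\frac13$-Lipschitz, and its derivative has Frobenius norm at most $\frac43|Du\circ\Phi^{-1}|$. ∎

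### A.2. Removing the exact normalization

A bar over a vector in $\mathbb R^d$ denotes its first $r$ coordinates. Let $F_0$ be $\sqrt d$ times the first $r$ columns of $I_d$.

**Proposition A.3.** *Let $\phi\in\mathbb R^d$ and a symmetric $H\in\mathbb R^{r\times r}$ be deterministic, with $|\phi|+\sqrt d\,|\bar\phi|+|H|=O(1)$. Put $L=I+H/\sqrt d$ and*
$$U_i=\sqrt\kappa\,Y_i+\phi h_i+F_0g_i,\qquad \Theta_i=\frac{U_i}{|U_i|},\qquad \widetilde\Theta=(\sqrt\kappa\,Y+\phi h^\top+F_0LG^\top)W^{1/2}.$$
*Then the laws of $\Lambda(\Theta P)$ and $\Lambda(\widetilde\Theta P)$ are mutually contiguous.*

*Proof.* We construct a map $\Phi$ of $\omega=(\omega_1,\dots,\omega_k)$ such that $\Lambda(\Theta(\omega)P)=\Lambda(\widetilde\Theta(\Phi(\omega))P)$ w.h.p., and then apply Lemma A.2. The construction uses a symmetric $r\times r$ parameter $\Xi$ in the ball $\mathcal K=\{|\Xi|\le2\sup_n|H|+1\}$.

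**Step 1: derivative bounds.** For one observation put
$$m^2=1+|g|^2+h^2+|\bar Y|^2+(\phi^\top Y)^2+(|Y|-\sqrt d)^2,\qquad \mathcal R=\{|g|>k^{-0.21},\ m<2\log k\}.$$
The function $m$ is $C$-Lipschitz with bounded mean, so it is uniformly sub-Gaussian. Let $\mathcal S_j$ be the class of (sequences of) smooth functions $\psi$ on $\mathcal K\times\mathcal R$, with values in a space of fixed dimension, such that
$$|D_\Xi^l\psi|\le Cm^C|g|^{-j}\quad(l=0,1,2),\qquad |D_\omega\psi|\le Cm^C|g|^{-j-1}.$$
Then $\mathcal S_0\subset\mathcal S_1$ and $\mathcal S_0\mathcal S_j\subset\mathcal S_j$.

Choose a cutoff $\chi\in\mathcal S_0$, with values in $[0,1]$ and support in $\mathcal R$, that equals one when $|g|\ge2k^{-0.21}$ and $m\le\log k$. Since $0.21r>1$, w.h.p. $\chi(\omega_i)=1$ for all $i$.

Put $\alpha(\omega)=1+k^{-1}\sum_i|g_i|^{-9/2}$. Call a matrix-valued function of $(\Xi,\omega)$ *tame* if it agrees w.h.p., simultaneously for all $\Xi$, with a $C^1$ function $T$ that satisfies
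$$|T|+\|D_\Xi T\|\le C,\qquad\|D_\omega T\|=o(1),\qquad|D_\omega T|^2\le C\alpha\tag{A.1}$$
uniformly on the whole space. We call $T$ a *global version*. Sums and matrix products of tame functions are tame. We claim that
$$\psi\in\mathcal S_1\quad\Longrightarrow\quad k^{-1/2}\big(\psi(\Xi,\omega_i)\big)_{i\le k}\ \text{ is tame.}\tag{A.2}$$

To see this, let $C_0$ be an admissible exponent of $m$ for $\chi\psi$, and put
$$\ell=\min(m,2\log k)^{9C_0}\big(1+1/\max(|g|,k^{-0.21})\big).$$
Then $\mathbb E\ell^4\le C$, and $\ell$ is $O(k^{0.43})$-Lipschitz. Hence $\bar\ell=(k^{-1}\sum_i\ell(\omega_i)^2)^{1/2}$ is $O(k^{-0.07})$-Lipschitz and at most $C$ w.h.p. So there is a smooth $\chi^*(\omega)\in[0,1]$, with gradient $o(1)$, that equals one w.h.p. and vanishes unless $\bar\ell\le 2C$.

The function $\chi^*k^{-1/2}((\chi\psi)(\Xi,\omega_i))_i$ satisfies (A.1). The first bound follows from $|\chi\psi|+|D_\Xi(\chi\psi)|\le C\ell$. Apart from the term containing $\nabla\chi^*$, the derivative in $\omega$ is block diagonal with blocks of norm $O(k^{-0.07})$. The third bound follows from $m^{2C_0}|g|^{-4}\le \ell^2+|g|^{-9/2}$ on $\mathcal R$, which is Young's inequality.

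**Step 2: new factors.** Define $\zeta$ by $|U|^2=d(s+\kappa)(1+\zeta/\sqrt d)$. Explicitly,
$$\zeta=\frac{\kappa}{s+\kappa}\,\frac{|Y|^2-d}{\sqrt d}+\frac{2\sqrt\kappa\,g^\top\bar Y}{s+\kappa}+\frac{|\phi|^2h^2+2\sqrt\kappa\,h\,\phi^\top Y+2\sqrt d\,h\,\bar\phi^\top g}{\sqrt d\,(s+\kappa)} .$$
On $\mathcal R$ we have $1/(\sqrt d\,s)\le Ck^{-0.08}$. The functions $\kappa/(s+\kappa)$, $\sqrt\kappa\,g/(s+\kappa)$ and $1/(\sqrt d(s+\kappa))$ are bounded there, with gradients at most $C/|g|$. Hence $\zeta\in\mathcal S_0$. Since $\kappa\to0$, also $\zeta\to0$ in probability.

Put $\zeta'=\zeta+(1+\zeta/\sqrt d)\operatorname{tr}\Xi$ and
$$s'=s+\frac{(s+\kappa)\zeta'}{\sqrt d},\qquad \hat g'=\frac{(I+\Xi/\sqrt d)\hat g}{|(I+\Xi/\sqrt d)\hat g|},\qquad g'=\sqrt{s'}\,\hat g',\qquad w'=\frac1{s'+\kappa}.$$
Uniformly on $\mathcal R$ we have $s'/s\to1$ and $|g'-g|=o(|g|)$. By construction,
$$1/w_i'=(1+\operatorname{tr}\Xi/\sqrt d)\,|U_i|^2/d .\tag{A.3}$$
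The rescaled displacement is
$$q:=\sqrt d\,(g'-g)=\frac{s+\kappa}{|g|}\left[\frac{\zeta'\hat g'}{1+\sqrt{s'/s}}+\frac{s}{s+\kappa}\sqrt d\,(\hat g'-\hat g)\right].\tag{A.4}$$
The bracket lies in $\mathcal S_0$. Thus $q$, $g$ and $g'$, each divided by $s+\kappa$, lie in $\mathcal S_1$. Consequently $w'^jq$, $w'^jg$, $w'^jg'$ and $w'^{j-1/2}$ lie in $\mathcal S_1$ for $j\in\{0,\frac12,1\}$.

Let $G'$ have rows $g_i'^\top$, put $W'=\operatorname{diag}(w_i')$, and define
$$a=PW'^{1/2}G/\sqrt k,\qquad b=PW'^{1/2}G'L/\sqrt k,\qquad \tilde a=\tfrac12(a+b),\qquad e=\sqrt d\,(b-a).$$
Note that $\sqrt d(Lg'-g)=q+Hg'$. By (A.2) and $P=I-\mathbf 1\mathbf 1^\top/k$, the matrices $G'-G$, $W'^t\tilde a$ and $W'^te$ are tame for $t\in\{-\frac12,0,\frac12\}$.

**Step 3: choice of $\Xi$.** We choose $\Xi$ so that the tame matrix
$$\Psi:=\sqrt d\,(b^\top b-a^\top a)=\tilde a^\top e+e^\top\tilde a$$
vanishes. For fixed $\Xi$, (A.4) gives, in probability,
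$$w'^{1/2}g-\hat g\to0,\qquad w'^{1/2}(q+Hg')-\big(H+\Xi+(\tfrac12\operatorname{tr}\Xi-\hat g^\top\Xi\hat g)I\big)\hat g\to0 .$$
After multiplication by $\chi$, these variables are bounded in $L^4$, so they converge in $L^2$. The approximating vectors are odd in $\hat g$, so the centering by $P$ is negligible. We have
$$\mathbb E\hat g\hat g^\top=\frac Ir,\qquad \mathbb E\big[(\hat g^\top\Xi\hat g)\hat g\hat g^\top\big]=\frac{2\Xi+(\operatorname{tr}\Xi)I}{r(r+2)}.$$
The law of large numbers therefore yields
$$\tilde a^\top\tilde a=\frac Ir+o_{\mathbb P}(1),\qquad \Psi=\frac2rH+\frac2{r+2}\Big(\Xi+\tfrac12(\operatorname{tr}\Xi)I\Big)+o_{\mathbb P}(1).\tag{A.5}$$
The first two $\Xi$-derivatives of both matrices are $O_{\mathbb P}(1)$ uniformly on $\mathcal K$, by the definition of $\mathcal S_1$. By the Arzelà–Ascoli theorem, (A.5) thus holds in $C^1(\mathcal K)$. In particular, $R=(\tilde a^\top\tilde a)^{-1}$ is tame.

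The inverse of $\Xi\mapsto\Xi+\frac12(\operatorname{tr}\Xi)I$ has norm at most one. So on an event $\mathcal E_n$ of probability tending to one, $\Psi=0$ is the fixed-point equation of a $\frac12$-contraction of $\mathcal K$. Its solution $\Xi(\omega)$ is $o(1)$-Lipschitz on $\mathcal E_n$, by (A.1) for $\Psi$.

Extend $\Xi(\omega)$ to a $\mathcal K$-valued map on the whole space with the same Lipschitz constant, by Kirszbraun's theorem and projection onto $\mathcal K$. Its derivative has bounded rank. Hence substituting $\Xi=\Xi(\omega)$ in a global version preserves the bounds on $T$ and $D_\omega T$ in (A.1), almost everywhere.

**Step 4: a small rotation.** Define
$$A=d^{-1/2}\big(\tilde aRe^\top-eR\tilde a^\top+\tilde aR\,\tilde a^\top e\,R\tilde a^\top\big),\qquad O=(I-A/2)^{-1}(I+A/2).$$
When $\Psi=0$, the matrix $A$ is antisymmetric, $A\mathbf 1=0$ and $A\tilde a=a-b$. Hence $O$ is orthogonal, commutes with $P$, and satisfies $a^\top O=b^\top$.

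Put $A_W=W'^{1/2}AW'^{-1/2}$ and
$$J=W'^{1/2}OW'^{-1/2}-I=(I-A_W/2)^{-1}A_W .$$
By Steps 2 and 3, $\sqrt d\,A_W$ is tame. Therefore $\sqrt d\,J$ is tame. By (A.3), w.h.p. $\Theta PO$ is a scalar multiple of
$$(\sqrt\kappa\,Y+\phi h^\top+F_0G^\top)W'^{1/2}PO=\big[(\sqrt\kappa\,Y+\phi h^\top)(I+J)+F_0LG'^\top\big]W'^{1/2}P .$$
The right side is $\widetilde\Theta P$ evaluated at $(Y(I+J),\,h^\top(I+J),\,G')$. Neither $O$ nor the scalar changes $\Lambda$.

**Step 5: change of measure.** Let $\mathsf Y$ be $Y$ with the row $h^\top$ appended. Let $\chi_0$ be a fixed smooth cutoff of compact support such that $\chi_0(\|\mathsf Y\|/\sqrt d)=1$ w.h.p. Using global versions at $\Xi(\omega)$, put
$$u(\mathsf Y,G)=\big(\chi_0(\|\mathsf Y\|/\sqrt d)\,\mathsf YJ,\ \ G'-G\big),\qquad\Phi=\mathrm{id}+u .$$
Then $|u|\le C$. The derivative of the first component has three terms:

- The map $\dot{\mathsf Y}\mapsto\dot{\mathsf Y}J$ has operator norm $O(d^{-1/2})$ and Frobenius norm $\sqrt{d+1}\,|J|=O(1)$.
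- The term $\mathsf Y\,DJ$ obeys the derivative bounds of (A.1), since $\|\mathsf Y\|\le C\sqrt d$ on the support of the cutoff.
- The cutoff contributes a rank-one term of norm $O(d^{-1/2})$.

Thus $u$ is $o(1)$-Lipschitz and $|Du|^2\le C\alpha$.

With the global version constructed in Step 1, $\Phi$ at most doubles each $|g_i|$. Hence $\alpha\circ\Phi^{-1}\le C\alpha$. Since $\mathbb E\alpha\le C$, Lemma A.2 shows that the laws of $\omega$ and $\Phi(\omega)$ are mutually contiguous. Together with Step 4, this proves the proposition. ∎

### A.3. The covariance matrix of the rows

Fix $\beta>0$ and put $x_*=\beta k^{-2/r}$, so that $\sqrt k\,x_*\to\infty$. For $0\le x\le x_*$, let
$$\nu(x)=\mathbb E\,\frac{1\{s>2x_*\}}{s-x}=\frac1{r-2}+O(x_*).$$
Independently of everything else, let $g_0$ be standard normal in $\mathbb R^r$, conditioned on $s_0:=|g_0|^2\le x_*/2$. We consider two cases:
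$$\text{null: }\ \sigma=0,\qquad\qquad\text{alternative: }\ \sigma^2=\frac{\kappa}{k(s_0+\kappa)\nu(s_0)}\le\frac Ck .$$
Let $\Omega$ be the restriction to $\mathbf 1^\perp$ of
$$PW^{1/2}(\kappa I+GG^\top+\sigma^2hh^\top)W^{1/2}P .$$

We compare its eigenvalues with an explicit list. Under the null, take $s_1,\dots,s_k$ and delete the $r+1$ smallest values above $1$. Under the alternative, take $s_0,\dots,s_k$ and delete the $r+2$ smallest values above $1$. W.h.p. the deleted values exist and are below $2$. Call the remaining values $t_1<\dots<t_{k-1-r}$, and put
$$\bar\lambda_1=\dots=\bar\lambda_r=\frac kr\,\mathbb E\frac{s}{s+\kappa},\qquad\bar\lambda_{r+j}=\frac{\kappa}{t_j+\kappa}.$$

**Proposition A.4.** *In both cases, $\sum_{j=1}^{k-1}\log^2(\lambda_j(\Omega)/\bar\lambda_j)=O_{\mathbb P}(1/k)$.*

Interlacing gives this accuracy in the bulk. The two tails require the next lemma. Put $v_i=(\sqrt{s_i+\kappa},\,g_i^\top,\,h_i)^\top$, so that $\mathbb E[vv^\top\mid s]=\operatorname{diag}(s+\kappa,\frac srI_r,1)$.

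**Lemma A.5.** *Let $(a_i,u_i,\kappa')$ be either $(s_i,v_i,\kappa)$ or $(1/s_i,v_i/\sqrt{s_i},0)$. Put*
$$S(z)=\frac1k\sum_{i=1}^k\frac{u_iu_i^\top}{a_i-z},\qquad S^*=\mathbb E\frac{uu^\top}{a},\qquad \mathcal B=\Big\{t\in[x_*,x_0]:\ \|S(t)-S^*\|\ge\frac1{4r}\,\frac t{t+\kappa'}\Big\},$$
*where poles of $S$ count as points of $\mathcal B$. For every sufficiently small constant $x_0>0$, the components $I$ of $\mathcal B$ satisfy*
$$\sum_I\Big(\int_I\frac{dt}{t+\kappa'}\Big)^2=O_{\mathbb P}(1/k).$$

*Proof.* Fix a dyadic block $[x,2x]$ with $x=2^lx_*\le x_0$, and put
$$\mathcal B_x=\mathcal B\cap[x,2x],\qquad\delta=\frac x{x+\kappa'},\qquad\rho=x^{3/2},\qquad y_0=\frac1{k\delta}.$$
Then $\rho\le x\le2x_0\delta$ and $y_0\le x$. Let $z=t+iy$ with $t\in[x,2x]$ and $y_0\le y\le x$.

**Step 1: moments.** In both cases and for $j\le4$, the measure $\mathbb E[|u|^{2j};a\in da]$ has density at most $Ca^{3/2}$ on $(0,1]$, and $\mathbb E[|u|^{2j}a^{-j};a>1]\le C$. Splitting the integrals at $4x$ gives
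$$\mathbb E\operatorname{tr}\operatorname{Im}S(z)\le C(\rho+y),\qquad\mathbb E\frac{|u|^4}{|a-z|^2}\le C\Big(1+\frac\rho y\Big),\qquad\mathbb E\frac{|u|^8}{|a-z|^4}\le\frac{C\rho}{y^3}.$$

Next, $\mathbb ES(z)-S^*=z\int\psi(a)(a-z)^{-1}da$, where $\psi$ is the density of $\mathbb E[uu^\top/a;\,a\in da]$. Extended by zero, $\psi$ is integrable on $\mathbb R$ and $\frac12$-Hölder on $[-1,1]$, uniformly in $n$. The integral is therefore bounded, and $\|\mathbb ES(z)-S^*\|\le Cx\le Cx_0\delta$.

Given $c_1>0$, take $x_0$ so small that this bias is at most $c_1\delta/2$. Markov's inequality for the fourth moment gives
$$\mathbb P\big(\|S(z)-S^*\|\ge c_1\delta\big)\le\frac C{\delta^4}\Big[\frac{\rho}{(ky)^3}+\frac{\rho^2}{(ky)^2}+\frac1{k^2}\Big]\le C\Big[\frac\rho\delta\Big(\frac{y_0}y\Big)^2+\frac1{k^2\delta^4}\Big]=:p(y).$$

**Step 2: passage to the real axis.** We use a classical identity (see Letac [12]). Let $f(\tau)=\sum_i\theta_i/(a_i-\tau)$ with $\theta_i\ge0$, and let $\tau$ be Cauchy with location $t$ and scale $y$. Then $f(\tau)$ is Cauchy with location $\operatorname{Re}f(z)$ and scale $\operatorname{Im}f(z)$. This is Poisson's formula for the bounded analytic functions $e^{i\lambda f}$, $\lambda\ge0$.

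Apply this, for fixed data, to finitely many quadratic forms of $S$ and polarize. For $\lambda>0$ we obtain
$$\mathbb P_\tau\big(\|S(\tau)-\operatorname{Re}S(z)\|\ge\lambda\big)\le C\operatorname{tr}\operatorname{Im}S(z)/\lambda .$$
The density of $\tau$ is at least $1/(2\pi y)$ on $[t-y,t+y]$. If $c_1$ is small enough in terms of $r$, it follows that on the event $\{\|S(z)-S^*\|<c_1\delta\}$,
$$|\mathcal B_x\cap[t-y,t+y]|\le Cy\operatorname{tr}\operatorname{Im}S(z)/\delta\le y.\tag{A.6}$$

**Step 3: summation.** Cover the block by intervals of length $2y_0$. Then (A.6) gives
$$\mathbb E|\mathcal B_x|\le Cx\big[(\rho+y_0)/\delta+p(y_0)\big].$$
The components of $\mathcal B_x$ of length at most $4y_0$ contribute at most $4y_0|\mathcal B_x|$ to $\sum_I|I|^2$. A longer component satisfies
$$|I|^2\le16\iint_{y\ge y_0}1\{[t-y,t+y]\subset I\}\,dt\,dy .$$
By (A.6), the longer components thus contribute at most $16x\int_{y_0}^xp(y)\,dy$ in expectation. On the block $1/(t+\kappa')\le\delta/x$, so
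$$\mathbb E\sum_I\Big(\int_{I\cap[x,2x]}\frac{dt}{t+\kappa'}\Big)^2\le\frac{C\delta^2}{x^2}\Big[\frac{xy_0\rho}{\delta}+\frac{xy_0^2}{\delta}+\frac{x^2}{k^2\delta^4}\Big]\le C\Big[\frac{\sqrt x}k+\frac1{(kx)^2}\Big].$$
The square roots of these bounds sum over the blocks to $O(k^{-1/2})$, because $x_*\ge k^{-1/2}$. Minkowski's inequality completes the proof. ∎

*Proof of Proposition A.4.* We treat the alternative. For the null, delete the last coordinate of $v_i$ and the last entry of $D(x)$ below, omit the indicator in (A.8), and use the same estimates.

**Step 1: the leading eigenvalues.** The terms $\kappa I$ and $\sigma^2hh^\top$ contribute $O_{\mathbb P}(1)$ to $\Omega$ in operator norm. Also $G^\top W^{1/2}PW^{1/2}G=\bar\lambda_1I_r+O_{\mathbb P}(\sqrt k)$. Weyl's inequality settles the indices $j\le r$.

**Step 2: counting.** For $x\ge0$, let $N(x)$ be the number of eigenvalues of $\Omega$ above $\kappa/(x+\kappa)$. After the change of variables by $W^{1/2}$, it is the negative index of the quadratic form
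$$\operatorname{diag}(s_i-x)-\frac{x+\kappa}\kappa\,(GG^\top+\sigma^2hh^\top)\qquad\text{on }(W^{-1/2}\mathbf 1)^\perp .$$
Let $\mathsf V$ have rows $v_i^\top$, and put
$$M(x)=\frac1k\sum_{i=1}^k\frac{v_iv_i^\top}{s_i-x},\qquad D(x)=\operatorname{diag}\Big(0,\ \frac{\kappa}{k(x+\kappa)}I_r,\ \nu(s_0)\frac{s_0+\kappa}{x+\kappa}\Big).$$
We compute the negative index of
$$\begin{pmatrix}\operatorname{diag}(s_i-x)&\mathsf V\\ \mathsf V^\top&kD(x)\end{pmatrix}$$
in two ways. Eliminating the positive part of $kD(x)$ leaves the above form bordered by $W^{-1/2}\mathbf 1$, which has negative index $N(x)+1$. Eliminating the upper left block instead gives, for $x\notin\{s_1,\dots,s_k\}$,
$$N(x)+1=\#\{1\le i\le k:s_i<x\}+n_+(M(x)-D(x)),\tag{A.7}$$
where $n_+$ counts positive eigenvalues.

Put $\Delta(x)=N(x)-r-\#\{j:t_j<x\}$. By (A.7), $|\Delta|\le C$ and
$$\Delta(x)=\begin{cases}n_+(M(x)-D(x))-(r+1)-1\{s_0<x\},&x\le1,\\ n_+(M(x)-D(x)),&x\ge2.\end{cases}\tag{A.8}$$

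Write $\lambda_{r+j}(\Omega)=\kappa/(t'_j+\kappa)$, and let $I_j$ be the open interval between $t_j$ and $t_j'$. With $\mu(dx)=dx/(x+\kappa)$, we must show that $\sum_j\mu(I_j)^2=O_{\mathbb P}(1/k)$. Apart from finitely many points, each $x\ge0$ lies in exactly $|\Delta(x)|$ of the intervals $I_j$.

For $x>\max_is_i$ we have $M(x)\preceq0$, so $\Delta(x)=0$. Step 3 shows that $\Delta(0)=0$ w.h.p., that is, all $t'_j\ge0$. Hence w.h.p. all $I_j$ lie in $[0,1/x_*]$. We split this range into four parts and bound the sum on each.

**Step 3: the range $[0,x_*]$.** The sum of $1+|v_i|^2$ over $\{i\ge1:s_i\le2x_*\}$ is $O_{\mathbb P}(1)$. So are $x_*/\min_{i\ge0}s_i$ and $x_*/\min_{i\ge1}|s_i-s_0|$. Let
$$M_0=\mathbb E\big[1\{s>2x_*\}\,vv^\top/(s-s_0)\,\big|\,s_0\big].$$
Since $\mathbb E(1+|v|^4)s^{-2}\le C$, the part of $M(s_0)$ with $s_i>2x_*$ equals $M_0+O_{\mathbb P}(k^{-1/2})$. For the same reason, this part of $M$ is $O_{\mathbb P}(1)$-Lipschitz on $[0,x_*]$. Uniformly on this range, therefore,
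$$\|M(x)-M_0\|\le O_{\mathbb P}(1)\Big[k^{-1/2}+|x-s_0|+\frac1{k\min_{i\ge1}|x-s_i|}\Big].\tag{A.9}$$

The matrix $M_0-D(x)$ is diagonal. Its first $r+1$ entries exceed $1/(2r)$, and its last entry is $\nu(s_0)(x-s_0)/(x+\kappa)$. By (A.8), $\Delta(x)=0$ whenever the left side of (A.9) is below a small constant times $|x-s_0|/(x_*+\kappa)$.

Put $\epsilon_n=k^{-1/2}(x_*+\kappa)=o(x_*)$. Suppose $x$ has distance at least $K'\epsilon_n$ from all of $s_0,\dots,s_k$. One of the two distances in (A.9) is at least $\frac12\min_{i\ge1}|s_i-s_0|$. So the ratio of (A.9) to $|x-s_0|/(x_*+\kappa)$ is at most
$$O_{\mathbb P}(1)\Big[\frac1{K'}+x_*+\kappa+\frac1{K'\sqrt k\,x_*}\Big].$$
This is small for large $K'$. Thus, on $[0,x_*]$, $\Delta$ vanishes outside $O_{\mathbb P}(1)$ intervals of length $O_{\mathbb P}(\epsilon_n)$ centered at points $s_i$, $i\ge0$. These intervals avoid $0$ w.h.p. and have total $\mu$-measure $O_{\mathbb P}(k^{-1/2})$. Since $|\Delta|\le C$, this range contributes $O_{\mathbb P}(1/k)$.

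**Step 4: the ranges $[x_*,x_0]$ and $[1/x_0,1/x_*]$.** In the first case of Lemma A.5 we have $S=M$, and $S^*-D(x)$ is diagonal. Its first $r+1$ entries exceed $1/(2r)$, and its last entry is
$$\nu(s_0)\frac{x-s_0}{x+\kappa}+O(x_*).$$
For small $x_0$, all entries exceed $\frac1{4r}\frac x{x+\kappa}$ on $[x_*,x_0]$. So off $\mathcal B$ we have $M-D\succ0$ and $\Delta=0$.

In the second case, $S(1/x)=-xM(x)$ and $S^*\succeq I$. So for $x\in[1/x_0,1/x_*]$ with $1/x\notin\mathcal B$, we have $M(x)\prec0$ and $\Delta(x)=0$. Moreover $\mu(dx)\le dx/x$, and the latter measure is invariant under $x\mapsto1/x$.

For any interval $I$, $\sum_j\mu(I_j\cap I)^2\le C\mu(I)^2$, since $|\Delta|\le C$. By Lemma A.5, both ranges contribute $O_{\mathbb P}(1/k)$.

**Step 5: the range $[x_0,1/x_0]$.** The points $s_i$ cut this range into gaps $I$. The density of $s$ is bounded below here, so
$$\mathbb E\sum_I|I|^2=2\iint_{x_0<x<x'<1/x_0}\mathbb P\big(\text{no }s_i\in[x,x']\big)\,dx\,dx'\le C/k.\tag{A.10}$$
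Since $|\Delta|\le C$, each $I_j$ contains boundedly many $t_l$, and hence meets boundedly many gaps. This range therefore contributes at most $C\sum_I|I|^2=O_{\mathbb P}(1/k)$. ∎

### A.4. Proof of Theorem 2.1

Let $F\in\mathbb R^{d\times r}$ and $f\in\mathbb R^d$ be standard normal and independent of everything else. Let $\mathsf W_0$ and $\mathsf W_1$ be the laws of
$$\Lambda\big((\sqrt\kappa\,Y+\sigma fh^\top+FG^\top)W^{1/2}P\big)\tag{A.11}$$
under the null and the alternative. We condition first on the loadings $(F,f)$ and then on the factors $(G,h)$.

**Step 1: conditioning on the loadings.** A rotation of $\mathbb R^d$ turns $F$ into $F_0L$, where $L=(F^\top F/d)^{1/2}=I+O_{\mathbb P}(d^{-1/2})$. It preserves the conditional law of $(Y,f)$. The vector $\phi=\sigma f$ satisfies $|\phi|+\sqrt d|\bar\phi|=O_{\mathbb P}(1)$. By Proposition A.3 and Lemma A.1(a), the law of (A.11) is mutually contiguous with that of $\Lambda_n$ for normal $V$ and the random matrix
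$$\Gamma_\phi=I+(F_0F_0^\top+\phi\phi^\top)/\kappa .$$
For $\sigma=0$ this gives $\mathsf W_0\lhd\mathsf Q_{n,1}$.

Under the alternative, $\Gamma_\phi$ has the eigenvalue $\xi$ with multiplicity $r-1$ and the eigenvalue $1$ with multiplicity $d-r-1$. Its other two eigenvalues $\xi'\ge\xi\ge\eta$ satisfy
$$\xi'\le\xi+|\phi|^2/\kappa,\qquad(\xi'-1)(\eta-1)=(\xi-1)\big(|\phi|^2-|\bar\phi|^2\big)/\kappa .$$
Hence $\xi'/\xi=1+O_{\mathbb P}(1/d)$ and
$$\eta=(1+o_{\mathbb P}(1))\,\frac{c\,(r-2)}{\kappa+s_0}.$$
Now $c(r-2)/\kappa\sim\eta_n^*$ and $\kappa+s_0\le\max\{(1+\varepsilon)\kappa,(1+1/\varepsilon)x_*\}$. If $\beta$ is small enough, $\eta$ therefore lies in (2.1) w.h.p. Let $\pi_n$ be its law conditioned on this event. Lemma A.1(b) allows us to replace $\xi'$ by $\xi$. We obtain $\int\mathsf Q_{n,\eta}\,\pi_n(d\eta)\lhd\mathsf W_1$.

**Step 2: planting one observation.** Let $\mathsf W_0'$ be the law of (A.11) with $\sigma=0$ and with $g_k$ replaced by $g_0$. Put $p_n=\mathbb P(s\le x_*/2)$. After a random permutation, which leaves (A.11) unchanged in law, the modified sample has density
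$$\#\{i:s_i\le x_*/2\}/(kp_n)$$
with respect to the i.i.d. sample. The second moment of this density is at most $1+1/(kp_n)=O(1)$. Hence $\mathsf W_0'\lhd\mathsf W_0$. By the same contiguity, the null case of Proposition A.4 also holds for the modified sample.

**Step 3: conditioning on the factors.** Given $G$, $h$ and $s_0$, the $d$ rows of the matrix in (A.11) are i.i.d. centered normal vectors in $\mathbf 1^\perp$ with covariance $\Omega$. Let $\Omega_1$ be this matrix under the alternative, and let $\Omega_0'$ be the one for the modified null. Build both from the same $g_0,\dots,g_{k-1}$.

The two lists $(t_j)$ then agree, except that $s_k$ may be exchanged for a value $1+o_{\mathbb P}(1)$. After sorting, only the entries between these two values move, each by one position. Since $s_k$ is tight in $(0,\infty)$, (A.10) shows that the squared logarithmic distance between the two lists $(\bar\lambda_j)$ is $O_{\mathbb P}(1/k)$. By Proposition A.4,
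$$d\sum_j\log^2\big(\lambda_j(\Omega_1)/\lambda_j(\Omega_0')\big)=O_{\mathbb P}(1).$$
Lemma A.1(b) gives $\mathsf W_1\lhd\mathsf W_0'$. Altogether,
$$\int\mathsf Q_{n,\eta}\,\pi_n(d\eta)\ \lhd\ \mathsf W_1\ \lhd\ \mathsf W_0'\ \lhd\ \mathsf W_0\ \lhd\ \mathsf Q_{n,1}.\qquad∎$$

### A.5. Proof of Theorem 2.2

From now on $U_i=\Gamma^{1/2}V_i$, and $g_i$ denotes the first $r$ coordinates of $V_i$.

(a) Let $B$ and $\mathcal V$ consist of the last $d-r$ rows of $\Theta$ and of $(V_1,\dots,V_k)$, respectively. By interlacing, $k\widehat\lambda_{r+1}\le\|B\|^2$. The squared column norms of $\mathcal V$ are uniformly $(1+o_{\mathbb P}(1))d$. Therefore $\|B\|\le(1+o_{\mathbb P}(1))\|\mathcal VD\|$ with $D=\operatorname{diag}((\xi s_i+d)^{-1/2})$, which is independent of $\mathcal V$.

For fixed $D$, the Chevet–Gordon inequality [10] states that $\mathbb E\|\mathcal VD\|\le\sqrt d\,\|D\|+|D|$. Together with Gaussian concentration, it gives
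$$\|B\|\le(1+o_{\mathbb P}(1))\big(1+\xi\min_is_i/d\big)^{-1/2}+O_{\mathbb P}\big(\sqrt{k/\xi}\big).$$
Both claims follow, since $1/\min_is_i=O_{\mathbb P}(k^{2/r})$.

(b) Let $\tilde V_i=(g_i,h_i)$ be the first $r+1$ coordinates of $V_i$, and put $z_i=\sqrt\xi\,\tilde V_i/|U_i|$. Then $|z_i|\le|\tilde V_i|/|g_i|$, which is square integrable. If $\eta/\xi\to a$, then $z_i\to\tilde V_i/\sqrt{s_i+ah_i^2}$ in $L^2$.

So the empirical covariance matrix $\widehat C$ of the $z_i$ converges in probability to a positive definite matrix. For $a=0$ the limit is $\operatorname{diag}(I_r/r,\,1/(r-2))$. The leading $(r+1)\times(r+1)$ block of $\widehat\Sigma$ is $E\widehat CE$ with $E=\operatorname{diag}(I_r,\sqrt{\eta/\xi})$. Its smallest eigenvalue is a lower bound for $\widehat\lambda_{r+1}$, which proves (b). ∎

## Appendix B. Proofs of Section 3

Theorem 2.1 has the following consequence.

$(*)$ *If a spectral estimator is weakly consistent for $\eta=1$ in Model G, then there is a deterministic sequence $\eta_n$ in (2.1) under which $\mathbb P(\widehat p_n=r)\to1$, although $p^*=r+1$.*

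Indeed, contiguity gives $\int\mathsf Q_{n,\eta}(\widehat p_n\ne r)\,\pi_n(d\eta)\to0$. Choose $\eta_n$ at which the integrand is at most its mean.

*Proof of Theorem 3.2.* Suppose (ii) fails, so that $M_n/d_n\to\infty$ along a subsequence. Apply $(*)$ along it with $r=5$ and $\xi_n=M_n$, and put $\eta_n=M_n$ elsewhere. Both the model with $\eta=1$ and the model with $\eta=\eta_n\to\infty$ belong to the class in (i). The estimator cannot be weakly consistent in both.

Now let $M_n\le Kd_n$, and write $p=p^*$. Let $\mathcal V$ consist of the last $d-p$ rows of $(V_1,\dots,V_k)$. Chernoff's bound for the lower tail of a sum of nonnegative variables shows that all squared column norms of $\mathcal V$ are at least $(1-o_{\mathbb P}(1))d$. Under a finite fourth moment, $\|\mathcal V\|^2/k\to(1+\sqrt c)^2$ in probability [16]. By interlacing,
$$d\,\widehat\lambda_{p+1}\le(1+\sqrt c)^2+o_{\mathbb P}(1).$$

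Let $\tilde V_i$ be the first $p$ coordinates of $V_i$, and put $z_i=\sqrt d\,\tilde V_i\,1\{|U_i|^2\ge d/2\}/|U_i|$. W.h.p. all these indicators equal one. The $z_i$ are i.i.d. and symmetric with bounded second moments, so their mean tends to zero in probability.

If the $i$-th column of $\mathcal V$ has squared norm in $[d/2,2d]$, then
$$z_iz_i^\top\succeq\tilde V_i\tilde V_i^\top/(2+K|\tilde V_i|^2).$$
This holds for all but $o_{\mathbb P}(k)$ indices. So w.h.p. the empirical covariance matrix of the $z_i$ is at least $c_2I_p$ for some constant $c_2>0$. The leading $p\times p$ block of $\widehat\Sigma$ then gives $d\,\widehat\lambda_p\ge c_2\xi_{n,p}\to\infty$. Since $\operatorname{tr}\widehat\Sigma\to1$, the stated estimator equals $p$ w.h.p. ∎

*Proof of Theorem 3.3.* The negative statements follow from $(*)$ along a subsequence. In (a), choose $\varepsilon$ with $b_n\le(1-\varepsilon)\eta_n^*$ along the subsequence, and $K$ with $Kd^{2/r}\ge\eta_n^*$. In (b), choose $K$ with $b_n\le Kd^{2/r}$ along the subsequence, and note that $\eta_n^*/d^{2/r}\to\infty$. In both cases (2.1) is contained in $[b_n,\xi_n]$.

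For the positive statements, use $\widehat p_n=r+1\{\widehat\lambda_{r+1}>\tau_n\operatorname{tr}\widehat\Sigma\}$. In (a), take $\tau_n=(1+\varepsilon)/k$ with $1<1+\varepsilon<\liminf b_n/\eta_n^*$. In (b), take $\tau_n=\sqrt{b_nd^{2/r}}/\xi$. In both cases $\tau_n\to0$. Consistency follows from Theorem 2.2, applied along subsequences on which $\eta_n/\xi_n$ converges. ∎

*Proof of Theorem 3.4.* **Step 1: $\eta=1$.** Take $B$ and $\mathcal V$ as in A.5, and let $\Pi$ be the projection onto the last $d-r$ coordinates. By the law of large numbers, w.h.p.
$$|B|^2\le\frac{2d}{\xi}\sum_is_i^{-1}\le \frac{Ckd}{\xi},\qquad\lambda_r(\Theta\Theta^\top)\ge\frac k{2r}.$$
Among $r$-dimensional subspaces, $\widehat S$ minimizes the sum of squared distances to the angles. So this sum is at most $|B|^2$, and $\operatorname{dist}(\Theta_i,\widehat S)^2\le2|B|^2/k$ for $i\in\mathcal I$.

Every unit vector in $\widehat S$ has the form $\Theta x$ with $|x|^2\le2r/k$. Its image under $\Pi$ therefore has squared norm at most $2r|B|^2/k$. Combining the two bounds gives $|\Pi\Theta_i|^2\le Cd/\xi$ for $i\in\mathcal I$. By interlacing, w.h.p.
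$$T_n\le\frac{\|\mathcal V\|^2}{\min_i|\Pi V_i|^2}\,\max_{i\in\mathcal I}|\Pi\Theta_i|^2\le C_1d/\xi .$$

**Step 2: $\eta>1$.** Let $\tilde V_i$ be the first $r+1$ coordinates of $V_i$. W.h.p. $|U_i|^2\le\xi(1+|\tilde V_i|^2)$ for all $i$. By the Glivenko–Cantelli theorem for half-spaces, there is $\delta=\delta(r)>0$ with the following property. W.h.p., for every unit vector $z\in\mathbb R^{r+1}$, at most $k/4$ indices satisfy $\langle z,\tilde V_i\rangle^2<\delta(1+|\tilde V_i|^2)$.

Let $x$ be a unit vector supported on the first $r+1$ coordinates. Since $|\Gamma^{1/2}x|^2\ge\eta$, at least $k/4$ indices $i\in\mathcal I$ satisfy $\langle x,\Theta_i\rangle^2\ge\delta\eta/\xi$. Hence $T_n\ge k\delta\eta/(4\xi)$ w.h.p. This exceeds $C_1d/\xi$ for $\eta\ge\eta_0:=1+8cC_1/\delta$. ∎
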